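\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\ground}{\Omega}
\newcommand{\independence}{\mathcal{I}}
\newcommand{\sol}{A^{\mathrm{sol}}}
\newcommand{\opt}{A^{\star}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tg}{tag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Asymptotically Sharp Bounds for Resilient Submodular Maximization
over Partition Matroids with Few Survivors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximization of a monotone submodular function with curvature at most
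$\nu$ over a partition matroid, when an adversary removes all but a fixed number
$m$ of the chosen elements. The worst attack can then be found in polynomial
time. Nevertheless, every approximation ratio above $1-\nu+2\nu/m$ is NP-hard.
For explicit coverage functions of unrestricted curvature, every ratio above
$4/m$ is NP-hard. A randomized algorithm, whose expected running time is
polynomial for each fixed $m$, matches both bounds up to $o(1/m)$ as $m$ grows.
Also, unless $\mathrm{P}=\mathrm{NP}$, the ratio $1-\nu$ of the myopic algorithm
is the best polynomial-time guarantee that depends on curvature alone, even for
explicit coverage functions.
\end{abstract}

\section{Introduction}

In resilient submodular maximization, a planner selects a set of elements, an
adversary deletes $\alpha$ of them, and the planner receives the value of the
rest~\citep{krause2008,orlin2018}.
In a standard example, each robot in a team picks one action, and the team is
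scored by the number of targets seen by the robots that escape
attack~\citep{zhou2019}.
Constant-factor approximations are known for a cardinality constraint when
$\alpha$ is sufficiently small compared with the
budget~\citep{orlin2018,bogunovic2017}.
For any matroid and any $\alpha$, \citet{tzoumas2018} guarantee a fraction
$\max\{1-\nu,1/m\}/(1+\nu)$ of the optimum, where $\nu$ is the \emph{curvature}
of the objective and $m$ is the number of \emph{survivors}.
\citet{corah2021} showed that the \emph{myopic} algorithm, which ranks elements
by their individual values and ignores all overlap, already guarantees $1-\nu$.
He suggested looking for better guarantees, or for special classes of problems
that behave differently.

This paper determines how much an efficient planner can gain over the myopic one
when the constraint is a partition matroid and $m$ is a large constant.
Below, $f(a\mid X)=f(X\cup\{a\})-f(X)$, and we omit braces around single
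elements.

\begin{definition}[Curvature]
A monotone submodular function $f$ on a ground set $\ground$ has curvature at
most $\nu\in[0,1]$ if $f(a\mid X)\ge(1-\nu)f(a)$ for all $X\subseteq\ground$ and
$a\in\ground\setminus X$.
\end{definition}

\begin{problem}[Resilient submodular maximization]\label{problem:resilient}
Given a monotone submodular function $f$ with $f(\emptyset)=0$, a matroid
$(\ground,\independence)$ of rank $r$, and an integer $0\le\alpha<r$, find
$A\in\independence$ maximizing
\[
  g(A)=\min_{B\subseteq A,\ |B|\le\alpha}f(A\setminus B).
\]
The number of survivors is $m=r-\alpha$.
\end{problem}

\noindent
A \emph{partition matroid} splits $\ground$ into blocks $\ground_i$ and allows at
most $k_i$ elements of each, where $k_i\le|\ground_i|$.
When every $k_i$ is $1$, we call the blocks \emph{robots} and their elements
\emph{actions}.
A \emph{coverage function} assigns a set of targets to each element and counts
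the targets in the union.

Table~\ref{table:results} lists the results.
The first two rows identify the best ratio up to $o(1/m)$, assuming
$\mathrm{NP}\ne\mathrm{RP}$.
The last row shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time
algorithm guarantees $1-\nu+\eps$ for all $\alpha$, for any fixed $\eps>0$.
This is so even for multi-robot coverage with explicitly listed targets.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Objective & Myopic & Algorithm~\ref{alg:main} & NP-hard above\\
\hline
Submodular, curvature $\le\nu$ & $1-\nu+\nu/m$ & $1-\nu+(2\nu-\eps)/m$ & $1-\nu+2\nu/m$\\
Coverage & $1/m$ & $(4-\eps)/m$ & $4/m$\\
Coverage, curvature $\le\nu$ & $1-\nu+\nu/m$ & $1-\nu+(2\nu-\eps)/m$ & $1-\nu+6\nu/\sqrt m$\\
\hline
\end{tabular}
\caption{Ratios for partition matroids and fixed $m\ge2$.
Algorithm~\ref{alg:main} is randomized and requires $m\ge m_0(\eps)$.
The myopic column follows from the proof in~\citep{corah2021}; see
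Section~\ref{sec:analysis}.}
\label{table:results}
\end{table}

To our knowledge, the published limits for Problem~\ref{problem:resilient} are
those inherited from $\alpha=0$.
These are $1-1/e$ for coverage~\citep{feige1998}, and $1-\nu/e$ for algorithms
that make polynomially many value queries~\citep{sviridenko2017}.
Strong query lower bounds are known for the \emph{attacker's} problem,
cardinality-constrained submodular minimization~\citep{svitkina2011,iyer2013}.
One might therefore expect resilient planning to be hard only because attacks are
hard to anticipate.
Our results show that it is hard for a separate reason.
For fixed $m$, the worst attack can be found by enumeration.
Moreover, $O(|\ground|^m)$ queries determine an optimal solution, so no bound on
the number of queries could establish hardness in this regime.

\section{Approach}

The algorithm and the hardness proof meet at the same point.
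Suppose that many elements together have value below twice the optimal value per
survivor, or four times that value for coverage.
Then some \emph{pairs} of them are visibly redundant, and redundant pairs can be
kept sparse.
Above these levels, a redundant set can look harmless on every pair, and avoiding
all such sets is NP-hard.

Algorithm~\ref{alg:main} keeps redundant pairs sparse.
Fix a rational $\eps\in(0,1)$ and put
\begin{equation}\label{eq:parameters}
  \delta=\eps^2/32,\qquad d=\lceil 8/\delta\rceil,\qquad
  m_0=384\,d/(\delta^2\eps).
\end{equation}
The algorithm guesses the optimal value and a set $F$ of at most $2m$ elements of
an optimal solution.
It then builds a \emph{conflict graph} on a set $\ground'$ of eligible elements.
Writing $N(a)$ for the neighborhood of $a$ in that graph, it looks for
$x\in[0,1]^{\ground'}$ with
\begin{equation}\label{eq:lp}
  x(\ground'\cap\ground_i)=k_i-|F\cap\ground_i|\ \text{ for all } i,
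  \qquad
  x(N(a))\le d\ \text{ for all } a\in\ground',
\end{equation}
and rounds $x$.

\begin{algorithm}[h]
\caption{Maximization with sparse conflicts}\label{alg:main}
\begin{algorithmic}[1]
\State $\sol\gets$ any base
\ForAll{$S_0\subseteq F\in\independence$ with $|S_0|=m$ and $|F|\le 2m$}
  \ForAll{$T\in\{f(S):|S|=m\}$ with $0<T\le f(S_0)$}
    \State $\gamma\gets T/m$, \quad $\theta\gets\max_{a\in S_0}f(a)$, \quad
           $\ground'\gets\{a\in\ground\setminus F: f(a)\ge\theta\}$
    \State $\lambda\gets$ the solution of
           $\sum_{a\in S_0}\min\{f(a),\lambda\}=(1-\delta)T$
    \State Join distinct $a,b\in\ground'$ if $f(a),f(b)<4\gamma$ and
           $f(a\mid b),f(b\mid a)\le\lambda$
    \If{\eqref{eq:lp} has a solution $x$}
      \State Round $x$ to $A'\subseteq\ground'$ by Lemma~\ref{lemma:rounding}
      \State \textbf{if} $g(F\cup A')>g(\sol)$ \textbf{then} $\sol\gets F\cup A'$
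    \EndIf
  \EndFor
\EndFor
\State \Return $\sol$
\end{algorithmic}
\end{algorithm}

The hardness proof reduces from label cover, using covering constraints in the
style of \citet{lund1994}.
Each variable receives a copy of a fixed hypergraph whose points are labeled
actions.
Small sets of actions with one label have large value, whereas the actions of a
hyperedge have small value.
We construct such objectives from mod-2 homology covers, which
\citet{arzhantseva2012} and \citet{ostrovskii2012} used to embed graphs of large
girth in $\ell_1$.
The container method~\citep{balogh2015,saxton2016} then lets us group the actions
into robots so that any solution avoiding all hyperedges yields a short list of
labels for each variable.
The union bound over containers in that step follows the list-coloring argument
of \citet{saxton2012}.

\section{Analysis}\label{sec:analysis}

Adding elements cannot decrease $g$, so we only consider bases.
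For a base $A$,
\[
  g(A)=\min\{f(S):S\subseteq A,\ |S|=m\},
\]
which is computable in polynomial time for fixed $m$.
Let $\opt$ be an optimal base and $\OPT=g(\opt)$.
Call $f(a)$ the \emph{weight} of $a$, and write $w(S)=\sum_{a\in S}f(a)$.
Adding the elements of a nonempty set $S$ one at a time, starting with the
heaviest, gives
\begin{equation}\label{eq:curvature}
  f(S)\ge(1-\nu)\,w(S)+\nu\max_{a\in S}f(a).
\end{equation}
The proof in~\citep{corah2021} shows that the survivors $S$ of the myopic
solution satisfy $w(S)\ge\OPT$.
With \eqref{eq:curvature}, this gives the myopic column of
Table~\ref{table:results}.

The main results are the following two theorems.

\begin{theorem}[Approximation performance]\label{thm:algorithm}
Fix a rational $\eps\in(0,1)$ and an integer $m\ge m_0$, with $m_0$ as in
\eqref{eq:parameters}.
On instances of Problem~\ref{problem:resilient} with a partition matroid and $m$
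survivors, Algorithm~\ref{alg:main} runs in expected polynomial time, given a
value oracle for $f$.\footnote{Values are assumed to be rationals of polynomial
length. The exponent of the running time depends on $m$. The algorithm does not
need to know $\nu$.}
Its output always satisfies:
\begin{itemize}
\item[(a)] $g(\sol)\ge\bigl(1-\nu+\frac{2\nu-\eps}{m}\bigr)\OPT$ if $f$ has
  curvature at most $\nu$;
\item[(b)] $g(\sol)\ge\frac{4-\eps}{m}\,\OPT$ if $f$ is a coverage function.
\end{itemize}
\end{theorem}

\begin{theorem}[Hardness of approximation]\label{thm:hardness}
Fix integers $m,t\ge2$ and $\nu\in(0,1]$.
Consider Problem~\ref{problem:resilient} with one action chosen per robot, $m$
survivors, and curvature at most $\nu$.
It is NP-hard to guarantee any fixed ratio greater than
\begin{itemize}
\item[(a)] $1-\nu+2\nu/m$, even if $f$ is a convex combination of cardinality and
  the rank function of explicitly given integer vectors;
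\item[(b)] $\dfrac{1-\nu+\nu t/m}{1-\nu/t}$, even if $f$ is an explicitly given
  coverage function.
\end{itemize}
\end{theorem}

The ratio in (b) equals $4/m$ for $\nu=1$ and $t=2$.
In general it is at most $1-\nu+2\nu(t/m+1/t)$, which is at most
$1-\nu+6\nu/\sqrt m$ for $t=\lceil\sqrt m\,\rceil$.

\subsection{Approximation performance}

We round with the algorithmic local lemma, much as \citet{alon1988} used the
local lemma to find independent transversals.

\begin{fact}[\citet{moser2010}]\label{fact:lll}
Consider finitely many events determined by independent random variables.
Suppose that numbers $y_E\in(0,1)$ satisfy
$\Pr[E]\le y_E\prod_{E'}(1-y_{E'})$ for each event $E$, where $E'$ ranges over
the other events that share a variable with $E$.
Then repeatedly resampling the variables of an event that occurs reaches an
outcome where none occurs, in at most $\sum_E y_E/(1-y_E)$ expected steps.
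\end{fact}

\begin{lemma}[Rounding]\label{lemma:rounding}
Given a solution $x$ of \eqref{eq:lp}, one can find in expected polynomial time a
set $A'\subseteq\ground'$ such that $F\cup A'$ is a base and every element of
$A'$ has fewer than $12d$ neighbors in $A'$.
\end{lemma}

\begin{proof}
Consider a block of $x$-mass $k$.
Start with its elements as singleton groups, and merge two groups of mass below
$1/2$ for as long as possible.
At most one such group remains.
The other groups have masses in $[1/2,1]$ and total mass above $k-1/2$, so there
are at least $k$ of them.
Keep exactly $k$ of these.

Independently pick one element from each kept group, with probabilities
proportional to $x$.
Every outcome completes $F$ to a base.
Element $a$ is picked with probability $p_a\le2x_a$, so $p(N(a))\le2d$.

Put $s=12d$.
For every star with $s$ leaves whose vertices lie in distinct groups, consider
the event that all its vertices are picked.
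Discard events of probability zero.
For a fixed group, the events whose center lies in it have total probability at
most $(2d)^s/s!$.
Those with a leaf in it have total probability at most
$2d\cdot(2d)^{s-1}/(s-1)!$.
An event involves $s+1$ groups.
The events that share a group with it, itself included, thus have total
probability at most
\[
  (s+1)^2\frac{(2d)^s}{s!}\le(s+1)^2(e/6)^s\le(s+1)^22^{-s}\le\frac14 .
\]
Fact~\ref{fact:lll} therefore applies with $y_E=2\Pr[E]$.
The expected number of steps is at most $4\sum_E\Pr[E]$, which is at most the
number of groups.
An occurring event is found by counting neighbors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
There are $|\ground|^{O(m)}$ guesses, which gives the running time.
Assume $\OPT>0$.
Take $T=\OPT$, and let $S_0$ consist of $m$ lightest elements of $\opt$.
Since $w(S_0)\ge f(S_0)\ge T$, the number $\lambda$ is well defined and
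\[
  (1-\delta)\gamma\le\lambda<\theta,\qquad \gamma\le\theta .
\]

\emph{A feasible guess.}
Start with $F=S_0$.
While there are $b\in\ground$ with $f(b)<4\gamma$ and $d$ elements
$a\in\opt\setminus F$ with $f(a\mid b)\le\lambda$, add those $d$ elements to $F$.
Suppose that this happens $j=\lceil m/d\rceil$ times, and let $Y$ be the set of
elements $b$ used in those rounds.
At least $m$ elements have been added, each with $f(a\mid Y)\le\lambda$.
Replace the elements of $S_0$ heavier than $\lambda$ by distinct added elements.
This gives an $m$-subset of $\opt$ of value at most
\[
  f(Y)+\sum_{a\in S_0}\min\{f(a),\lambda\}<4\gamma j+(1-\delta)T\le T,
\]
where we used $4j\le8m/d\le\delta m$.
That contradicts $g(\opt)=T$.
So the process stops with $|F|<2m$, and the indicator vector of $\opt\setminus F$
then satisfies \eqref{eq:lp}.

Let $A=F\cup A'$ be the base produced for this guess.
Fix an $m$-subset $S$ of $A$, and put $U=S\setminus F$.
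We must show that $f(S)\ge(1-\nu)T+(2\nu-\eps)\gamma$ for (a), and that
$f(S)\ge(4-\eps)\gamma$ for (b).

\emph{Easy cases.}
Every element of $A\setminus S_0$ has weight at least $\theta$.
Hence
\begin{equation}\label{eq:dominance}
  w(S)\ge T,\qquad
  \sum_{a\in S}\min\{f(a),\lambda\}\ge(1-\delta)T,\qquad
  \max_{a\in S}f(a)\ge\theta\ge\gamma .
\end{equation}
By \eqref{eq:curvature}, claim (a) holds if $\nu\le\eps$, so assume $\nu>\eps$
when proving it.
Both claims hold if $S$ has an element of weight at least $4\gamma$.
Assume that it has none, so that also $\theta<4\gamma$.

The set $S\cap F$ can be completed to an $m$-subset of $\opt$ with $|U|$ elements
of $S_0$.
Therefore $f(S)\ge T-4\gamma|U|$.
If $|U|\le\eps m/8$, then $f(S)\ge(1-\eps/2)T$, and both claims follow because
$m\ge8$.
From now on, assume $|U|>\eps m/8$.

\emph{Claim (a).}
Among $12d+1$ lightest elements of $U$, two are nonadjacent.
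Name them $a$ and $b$ so that $f(a\mid b)>\lambda$, and put
$\kappa=f(a)-\lambda>0$.
By curvature,
\begin{equation}\label{eq:pair}
  f(S)\ge f(b)+\lambda+(1-\nu)\,w(S\setminus\{a,b\})
  =(1-\nu)\bigl(w(S)-\kappa\bigr)+\nu f(b)+\nu\lambda .
\end{equation}
If $\kappa\le\eps\gamma/2$, then $w(S)-\kappa\ge T-\eps\gamma/2$.
Otherwise, note that at least $|U|-12d-1\ge\eps m/16$ elements of $U$ other than
$a$ have weight at least $\lambda+\kappa$.
By \eqref{eq:dominance},
\[
  w(S)-\kappa\ge(1-\delta)T+\frac{\eps m}{16}\cdot\frac{\eps\gamma}{2}=T .
\]
In both cases, \eqref{eq:pair} gives
$f(S)\ge(1-\nu)T-\eps\gamma/2+\nu(2-\delta)\gamma$, which proves (a).

\emph{Claim (b).}
The weights in $U$ lie in $[\gamma,4\gamma)$.
So some $U'\subseteq U$ with $|U'|\ge\delta|U|/4\ge12d/\delta$ has all its weights
within $\delta\gamma$ of each other.
Since $f(a\mid b)-f(b\mid a)=f(a)-f(b)$, distinct nonadjacent $a,b\in U'$ satisfy
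$f(a\mid b)\ge\lambda-\delta\gamma\ge(1-2\delta)\gamma$.

Draw $a,b\in U'$ independently and uniformly.
They are equal or adjacent with probability at most $12d/|U'|\le\delta$.
A target covered by a fraction $p$ of $U'$ contributes $p(1-p)\le1/4$ to
$\mathbb{E}[f(a\mid b)]$.
Thus
\[
  f(S)\ge f(U')\ge4\,\mathbb{E}[f(a\mid b)]
  \ge4(1-\delta)(1-2\delta)\gamma\ge(4-\eps)\gamma . \qedhere
\]
\end{proof}

\subsection{A hypergraph of actions}

Fix $m,t\ge2$, and write $[L]=\{1,\dots,L\}$.
The reduction uses two known results.
The first follows from the PCP theorem~\citep{arora1998} and parallel
repetition~\citep{raz1998}, applied to bounded-occurrence formulas as
in~\citep{feige1998}.

\begin{fact}[Label cover]\label{fact:labelcover}
There are integers $L\ge m$ and $\Delta$, depending only on $m$, for which the
following is NP-hard.
The input is a bipartite graph of maximum degree at most $\Delta$, with a map
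$\pi_{uu'}:[L]\to[L]$ for each edge $uu'$, where $u$ is on the left.
A labeling $\sigma$ of the vertices satisfies $uu'$ if
$\pi_{uu'}(\sigma(u))=\sigma(u')$.
The task is to distinguish \emph{yes-instances}, where some labeling satisfies
every edge, from \emph{no-instances}, where no labeling satisfies more than a
fraction $1/m^2$ of the edges.
\end{fact}

We call the vertices of a hypergraph \emph{points} and its edges \emph{lines}.
A hypergraph is \emph{simple} if any two lines share at most one point.

\begin{fact}[{Containers; \citep[Theorem~1.2]{saxton2016}}]\label{fact:containers}
Let $0<\zeta<1$, and let $H$ be a simple $m$-uniform hypergraph on $V$ whose
average degree $\bar d$ is sufficiently large in terms of $m$ and $\zeta$.
There is a family of at most $2^{\beta|V|}$ subsets of $V$, called containers,
where $\beta=\bar d^{\,-1/(2m-1)}$, with two properties.
Every set that contains no line lies in a container.
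Every container contains less than a fraction $\zeta$ of the lines.
\end{fact}

Put $K=\Delta2^L$.
A \emph{type} is a pair $\tau\in[L]\times[K]$, and its first coordinate is its
\emph{label}.
Let $\mathcal P$ be the family of all sets of $m$ types with distinct labels.
Let $D\ge m$ be an integer, to be fixed in Lemma~\ref{lemma:wiring}.
The bipartite graph $\Gamma_0$ has the types as \emph{point vertices} and
$\mathcal P\times[D]$ as \emph{line vertices}, with $(P,i)$ joined to each
$\tau\in P$.

For a graph $\Gamma$, define its \emph{lift} $\Gamma^+$ on
$V(\Gamma)\times\mathbb F_2^{E(\Gamma)}$ by joining $(y,z)$ to $(y',z+\one_{e})$
for every edge $e=yy'$.
Projection to $\Gamma$ maps the edges at each vertex bijectively to the edges at
its image.
A cycle of $\Gamma^+$ thus projects to a closed non-backtracking walk.
That walk contains a cycle and uses every edge an even number of times.
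Hence lifting at least doubles the girth.

Lift $\Gamma_0$ repeatedly to obtain a graph $\Gamma$ of girth at least $2m^2$.
Let $H$ be the hypergraph whose incidence graph is $\Gamma^+$.
Point vertices inherit types and labels from $\Gamma_0$.
Write $V$ for the points of $H$ and $V_\tau$ for those of type $\tau$.
By construction:
\begin{itemize}
\item All sets $V_\tau$ have the same size $n$.
\item Each $P\in\mathcal P$ gives $Dn$ lines. Each of them has one point in every
  $V_\tau$ with $\tau\in P$, and every such point lies on exactly $D$ of them.
\item $H$ is simple, because $\Gamma^+$ has no $4$-cycle. In particular, $n\ge D$.
\end{itemize}

Write a point as $v=(y_v,z_v)$, and regard $z_v$ also as a set of edges of
$\Gamma$.
Let $\partial z\in\mathbb F_2^{V(\Gamma)}$ indicate the vertices of odd degree in
$z$, and define $\tg(v)=\partial z_v+\one_{y_v}$.
For a line vertex $\ell$ of $\Gamma$, the \emph{$\ell$-coordinate} of $v$ is the
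restriction of $z_v$ to the edges at $\ell$.
The points of a line $(\ell,z)$ are $(y,z+\one_{y\ell})$ for the neighbors $y$ of
$\ell$.
They have the same tag and differ only in the $\ell$-coordinate.

Call two points \emph{near} if they have the same tag and differ in at most $m$
coordinates, and \emph{far} otherwise.

\begin{lemma}[Ordering]\label{lemma:ordering}
Let $S$ be a set of at most $m$ points with the same label.
Then $S$ can be ordered so that the following holds for each $v\in S$.
There are a line vertex $\ell_v$ and distinct edges $e_v,e'_v$ at $\ell_v$ such
that, for every earlier $v'$ near $v$, the $\ell_v$-coordinates of $v$ and $v'$
differ exactly on $e_v$ and $e'_v$.
\end{lemma}

\begin{proof}
It suffices to order one connected component $S'$ of the nearness graph on $S$.
Let $J$ be the set of line vertices whose coordinate is not constant on $S'$.
A spanning tree of $S'$ shows that $|J|\le m(m-1)$.
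By the girth bound, the edges of $\Gamma$ incident with $J$ form a forest $\Phi$.

For $v,v'\in S'$, the edge set $z_v+z_{v'}$ lies in $\Phi$, and equality of tags
gives $\partial(z_v+z_{v'})=\one_{y_v}+\one_{y_{v'}}$.
So $z_v+z_{v'}$ is the path from $y_v$ to $y_{v'}$ in $\Phi$.
In particular, $y_v=y_{v'}$ implies $v=v'$.

If $|S'|=1$, there is nothing to prove.
Otherwise, root the tree containing the vertices $y_v$ at one of them, and order
$S'$ by nondecreasing depth.
The condition is vacuous for the root.
For any other $v$, let $\ell_v$ be the parent of $y_v$, and let $e_v,e'_v$ be the
first two edges from $y_v$ toward the root.
For earlier $v'$, the vertex $y_{v'}$ is no deeper than $y_v$.
It is not a child of $\ell_v$, because the neighbors of $\ell_v$ have distinct
labels.
So it is not a descendant of $\ell_v$, and the path from $y_v$ to $y_{v'}$ passes
through $\ell_v$ along $e_v$ and $e'_v$.
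\end{proof}

\begin{lemma}[Objectives]\label{lemma:objectives}
There are functions $\phi_1,\phi_2$ on subsets of $V$, equal to $1$ on
singletons, such that $\phi_1$ is the rank function of integer vectors and
$\phi_2$ is a coverage function divided by an integer.
Every line $S$ satisfies
\[
  \phi_1(S)\le2,\qquad\phi_2(S)\le t .
\]
Every set $S$ of at most $m$ points with the same label satisfies
\[
  \phi_1(S)=|S|,\qquad\phi_2(S)\ge(1-1/t)|S| .
\]
\end{lemma}

\begin{proof}
\emph{Rank.}
Let $\xi_\ell(v)$ be the integer whose binary digits are the $\ell$-coordinate of
$v$.
Assign to $v$ the vector
\[
  b_v=\one_{\tg(v)}\otimes\bigotimes_\ell\bigl(1,\xi_\ell(v)\bigr),
\]
where the first factor is a standard basis vector indexed by tags.
Let $\phi_1$ be the rank over the rationals.
Only one two-dimensional factor varies along a line, so a line has rank at most
$2$.

Order a set $S$ as in Lemma~\ref{lemma:ordering}, and fix $v\in S$.
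If some earlier points are near $v$, they share a value $c_{\ell_v}$ of
$\xi_{\ell_v}$, and this value differs from $\xi_{\ell_v}(v)$.
In that case, select $\ell_v$.
For each earlier far point $v'$ with the same tag as $v$, select a further $\ell$
at which $v'$ differs from $v$, and put $c_\ell=\xi_\ell(v')$.
The selections can be distinct, because each such $v'$ offers more than $m$
choices.
The map
\[
  v'\mapsto\one[\tg(v')=\tg(v)]\prod_{\ell\text{ selected}}
  \bigl(\xi_\ell(v')-c_\ell\bigr)
\]
is then a linear function of $b_{v'}$.
It vanishes on the earlier points and not on $v$.
So the vectors of $S$ are linearly independent.

\emph{Coverage.}
For each map $h:E(\Gamma)\to[t]$, give $v$ a color $\chi_h(v)$.
This color consists of $\tg(v)$ and, for every line vertex $\ell$, the vector
\[
  \sum_{e\ni\ell}z_v(e)\,\one_{h(e)}\in\mathbb F_2^{\,t}.
\]
Let $v$ cover the targets $(h,\chi_h(v))$ for all $h$, and let $\phi_2$ be the
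resulting coverage function divided by $t^{|E(\Gamma)|}$.
Thus $\phi_2(S)$ is the expected number of colors on $S$ for a uniformly random
$h$.
On a line $(\ell,z)$, the color of $(y,z+\one_{y\ell})$ depends only on
$h(y\ell)$.
So a line has at most $t$ colors.

Suppose that two points differ in the $\ell$-coordinate, say at the edge $e$.
Given $h$ on the other edges at $\ell$, at most one value of $h(e)$ makes their
vectors at $\ell$ agree.
Different line vertices involve disjoint sets of edges.
Hence far points receive the same color with probability at most $t^{-m-1}$.

Now order a nonempty $S$ as in Lemma~\ref{lemma:ordering}.
If $h(e_v)\ne h(e'_v)$, which has probability $1-1/t$, then the color of $v$
differs from that of every earlier near point.
The first point always contributes a color, and $\binom m2\le t^m$.
Therefore
\[
  \phi_2(S)\ge1+(|S|-1)(1-1/t)-\binom m2t^{-m-1}\ge(1-1/t)|S| . \qedhere
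\]
\end{proof}

Apply Fact~\ref{fact:containers} to $H$ with $\zeta=1/(2|\mathcal P|)$.
This is possible for large $D$, since every point has degree at least $D$.
Put $\eta=1/(2m)$, and call a type $\tau$ \emph{full} in a container $C$ if
$|V_\tau\setminus C|\le\eta n$.

\begin{lemma}[Grouping actions]\label{lemma:wiring}
If $D$ is sufficiently large in terms of $m$, the following hold.
\begin{itemize}
\item[(i)] The types that are full in any one container have at most $m-1$
  distinct labels.
\item[(ii)] For every sequence of types $\tau_1,\dots,\tau_q$ with $1\le q\le2L$,
  there are bijections $\psi_j:[n]\to V_{\tau_j}$ with the following property.
  Whenever $C_1,\dots,C_q$ are containers and no $\tau_j$ is full in $C_j$, some
  $i\in[n]$ has $\psi_j(i)\notin C_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
If (i) fails for $C$, then some $P\in\mathcal P$ consists of full types.
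At most $m\cdot\eta n\cdot D=Dn/2$ of the lines from $P$ have a point outside $C$.
So $C$ contains at least $Dn/2$ lines, which is a fraction $\zeta$ of all lines.
This is a contradiction.

For (ii), choose the bijections independently and uniformly.
Fix containers as in the statement, and define $I_0=[n]$ and
$I_j=\{i\in I_{j-1}:\psi_j(i)\notin C_j\}$.
Given $I_{j-1}$, the size of $I_j$ is hypergeometric with mean at least
$\eta|I_{j-1}|$.
Hoeffding's inequality for sampling without replacement~\citep{hoeffding1963}
gives
\[
  \Pr\bigl[\,|I_j|<\tfrac\eta2|I_{j-1}|\ \big|\ I_{j-1}\bigr]
  \le\exp\bigl(-2(\eta/2)^2|I_{j-1}|\bigr).
\]
Considering the first $j$ at which this happens, we obtain
$\Pr[I_q=\emptyset]\le2Le^{-cn}$, where $c=(\eta/2)^{2L+1}$ does not depend
on $D$.

There are at most $2^{2L^2K\beta n}$ sequences of containers, and
$\beta\le D^{-1/(2m-1)}$.
Choose $D$ so that $2L^2K\beta\le c/2$ and $2Le^{-cD/2}<1$.
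Since $n\ge D$, a union bound shows that suitable bijections exist.
\end{proof}

The hypergraph, its objectives, and the bijections depend only on $m$ and $t$.
They are therefore constants of the following deterministic reduction.

\subsection{Hardness of approximation}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Both bounds are continuous in $\nu$, so by decreasing $\nu$ slightly we may
assume that it is rational.
Take an instance of label cover from Fact~\ref{fact:labelcover}.

\emph{Clauses.}
A \emph{literal} is a pair consisting of a vertex and a label.
For each edge $uu'$ and each $Q\subseteq[L]$, form the \emph{clause}
\[
  \{(u,l):\pi_{uu'}(l)\in Q\}\ \cup\ \{(u',l):l\notin Q\}.
\]
A clause has between $1$ and $2L$ literals, and a literal occurs in at most $K$
clauses.
Number the occurrences of each literal with distinct elements of $[K]$.
The $k$th occurrence of $(u,l)$ has type $(l,k)$.

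\emph{Robots.}
Give each vertex $u$ its own copy $\{u\}\times V$ of the points.
Consider a clause whose literals have vertices $u_1,\dots,u_q$ and types
$\tau_1,\dots,\tau_q$.
Take the bijections from Lemma~\ref{lemma:wiring}(ii), and create $n$ robots.
The $i$th robot has the actions
\[
  (u_1,\psi_1(i)),\ \dots,\ (u_q,\psi_q(i)).
\]
No action belongs to two robots, because different occurrences at a vertex have
different types.
Let $\ground$ be the set of all actions and $r$ the number of robots, and put
$\alpha=r-m$.

\emph{Objective.}
For $A\subseteq\ground$, write $A_u=\{v:(u,v)\in A\}$.
With $\phi=\phi_1$ for (a) and $\phi=\phi_2$ for (b), define
\[
  f(A)=(1-\nu)|A|+\nu\sum_u\phi(A_u).
\]
Singletons have value $1$ and marginal gains are at least $1-\nu$, so the
curvature is at most $\nu$.
In (a), the sum over $u$ is the rank function of a direct sum.
In (b), a constant multiple of $f$ is a coverage function: replicate the targets
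of $\phi_2$, and give each action private targets for the first term.
The instance has polynomial size.

\emph{Yes-instances.}
Let $\sigma$ satisfy every edge.
The clause for $uu'$ and $Q$ contains $(u,\sigma(u))$ if $\sigma(u')\in Q$, and
it contains $(u',\sigma(u'))$ otherwise.
Let all robots of the clause choose their action for that literal.
In the resulting base $A$, every point of $A_u$ has label $\sigma(u)$.
Apply Lemma~\ref{lemma:objectives} to each part $S_u$ of an $m$-subset
$S\subseteq A$.
This gives
\begin{equation}\label{eq:yes}
  \OPT\ge m\ \text{ in (a)},\qquad \OPT\ge(1-\nu/t)\,m\ \text{ in (b)}.
\end{equation}

\emph{No-instances.}
Suppose that $A$ is a base and that no $A_u$ contains a line.
Choose a container $C_u\supseteq A_u$ for each $u$, and let $\Lambda_u$ be the set
of labels of the types that are full in $C_u$.
By Lemma~\ref{lemma:wiring}(i), $|\Lambda_u|\le m-1$.

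Every clause contains a literal $(u,l)$ with $l\in\Lambda_u$.
Otherwise, none of its types $\tau_j$ is full in $C_{u_j}$.
Lemma~\ref{lemma:wiring}(ii) then gives a robot all of whose actions lie outside
their containers, although $A$ includes one of them.

Apply this to the clause for an edge $uu'$ and $Q=\Lambda_{u'}$.
It yields $l\in\Lambda_u$ with $\pi_{uu'}(l)\in\Lambda_{u'}$.
So choosing an independent uniform label from each nonempty list satisfies each
edge with probability at least $1/(m-1)^2>1/m^2$.
This is impossible in a no-instance.

Hence every base contains a line in some copy, and the adversary can leave
exactly those $m$ actions.
By Lemma~\ref{lemma:objectives},
\begin{equation}\label{eq:no}
  \OPT\le(1-\nu)m+2\nu\ \text{ in (a)},\qquad
  \OPT\le(1-\nu)m+\nu t\ \text{ in (b)}.
\end{equation}
The ratios of \eqref{eq:no} to \eqref{eq:yes} are those in the theorem.
Since $g$ can be evaluated in polynomial time, an algorithm with a larger ratio
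would distinguish yes-instances from no-instances.
\end{proof}

The same test shows that a randomized algorithm with a larger fixed ratio, even
in expectation, would imply $\mathrm{NP}=\mathrm{RP}$.

The limit $1-\nu$ also does not require that most robots be attacked.
In the coverage instance, replicate every target $M$ times, add $R$ robots whose
single action covers one private target, and keep $\alpha$ unchanged.
The optimum now lies between $M\cdot\OPT$ and $M\cdot\OPT+R$.
Taking $R$ and $M/R$ to be large polynomials changes the gap negligibly, while the
fraction of robots attacked tends to zero.

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the myopic guarantee $1-\nu$ is the best
polynomial-time guarantee that depends on curvature alone.
This remains true for explicit coverage objectives, and when the planner can
compute the worst attack on any plan.
For partition matroids with a large fixed number $m$ of survivors, efficient
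planning asymptotically doubles the lower-order term $\nu/m$ of the myopic bound,
and it quadruples the ratio $1/m$ for coverage.
Neither factor can be improved unless $\mathrm{NP}=\mathrm{RP}$.

Three questions are not settled here.
Algorithm~\ref{alg:main} uses the partition structure, so for general matroids we
only place the best ratio between $1-\nu+\nu/m$ and $1-\nu+2\nu/m$.
The reduction also uses that structure, and it gives no hardness for a single
cardinality constraint.
Finally, for coverage with $0<\nu<1$, the order of the possible gain over $1-\nu$
lies between $1/m$ and $1/\sqrt m$.

\begin{thebibliography}{99}

\bibitem[Alon(1988)]{alon1988}
N.~Alon.
The linear arboricity of graphs.
\emph{Israel Journal of Mathematics}, 62, 1988.

\bibitem[Arora et~al.(1998)]{arora1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
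\emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Arzhantseva et~al.(2012)]{arzhantseva2012}
G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula.
Coarse non-amenability and coarse embeddings.
\emph{Geometric and Functional Analysis}, 22, 2012.

\bibitem[Balogh et~al.(2015)]{balogh2015}
J.~Balogh, R.~Morris, and W.~Samotij.
Independent sets in hypergraphs.
\emph{Journal of the American Mathematical Society}, 28, 2015.

\bibitem[Bogunovic et~al.(2017)]{bogunovic2017}
I.~Bogunovic, S.~Mitrovi\'c, J.~Scarlett, and V.~Cevher.
Robust submodular maximization: A non-uniform partitioning approach.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Corah(2021)]{corah2021}
M.~Corah.
A simple bound for resilient submodular maximization with curvature.
arXiv preprint, May 2021.

\bibitem[Feige(1998)]{feige1998}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4), 1998.

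\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Iyer et~al.(2013)]{iyer2013}
R.~Iyer, S.~Jegelka, and J.~Bilmes.
Curvature and optimal algorithms for learning and minimizing submodular functions.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Krause et~al.(2008)]{krause2008}
A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta.
Robust submodular observation selection.
\emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem[Lund and Yannakakis(1994)]{lund1994}
C.~Lund and M.~Yannakakis.
On the hardness of approximating minimization problems.
\emph{Journal of the ACM}, 41(5), 1994.

\bibitem[Moser and Tardos(2010)]{moser2010}
R.~A. Moser and G.~Tardos.
A constructive proof of the general Lov\'asz local lemma.
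\emph{Journal of the ACM}, 57(2), 2010.

\bibitem[Orlin et~al.(2018)]{orlin2018}
J.~B. Orlin, A.~S. Schulz, and R.~Udwani.
Robust monotone submodular function maximization.
\emph{Mathematical Programming}, 172, 2018. arXiv:1507.06616.

\bibitem[Ostrovskii(2012)]{ostrovskii2012}
M.~I. Ostrovskii.
Low-distortion embeddings of graphs with large girth.
\emph{Journal of Functional Analysis}, 262, 2012.

\bibitem[Raz(1998)]{raz1998}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Saxton and Thomason(2012)]{saxton2012}
D.~Saxton and A.~Thomason.
List colourings of regular hypergraphs.
\emph{Combinatorics, Probability and Computing}, 21, 2012.

\bibitem[Saxton and Thomason(2016)]{saxton2016}
D.~Saxton and A.~Thomason.
Simple containers for simple hypergraphs.
\emph{Combinatorics, Probability and Computing}, 25, 2016. arXiv:1402.5400.

\bibitem[Sviridenko et~al.(2017)]{sviridenko2017}
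M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded
curvature.
\emph{Mathematics of Operations Research}, 42(4), 2017.

\bibitem[Svitkina and Fleischer(2011)]{svitkina2011}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: Sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Tzoumas et~al.(2018)]{tzoumas2018}
V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas.
Resilient non-submodular maximization over matroid constraints.
arXiv:1804.01013, 2018.

\bibitem[Zhou et~al.(2019)]{zhou2019}
L.~Zhou, V.~Tzoumas, G.~J. Pappas, and P.~Tokekar.
Resilient active target tracking with multiple robots.
\emph{IEEE Robotics and Automation Letters}, 4(1), 2019.

\end{thebibliography}

\end{document}
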